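\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\tct}[1]{\varSigma(#1)}
\newcommand{\prob}{\textup{\texttt{WSMP}}(m)}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{\textbf{Shared processor scheduling is strongly NP-hard\\ on six shared processors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ weighted jobs, each of which runs on its private processor and may also use one of $m$ identical shared processors. The total weighted overlap is to be maximized. This problem is known to be strongly NP-hard when $m$ belongs to the input, and Dereniowski and Kubiak asked whether it is NP-hard for a fixed $m$. We prove that it is NP-hard in the strong sense for every fixed $m\geq 6$, even if all processing times and weights are integers of magnitude $O(n^3)$. We also give a fully polynomial-time approximation scheme for every fixed $m$. No hardness result is claimed for $m\leq 5$.
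\end{abstract}

\section{Introduction}

A subcontractor owns $m$ identical machines and serves $n$ agents. Agent $j$ has $p_j$ units of divisible work and a machine of its own. It pays $w_j$ for each unit of time by which the subcontractor brings its completion forward. If one of the subcontractor's machines joins in at time $s<p_j$, then the two machines split the remaining work and finish at time $(s+p_j)/2$. The subcontractor chooses whom to help, on which machine and in which order, so as to collect as much as possible.

For classical objectives on parallel machines, such as the makespan or the total weighted completion time, strong NP-hardness disappears once the number of machines is fixed. The loads of the machines are then integers that a dynamic program can store. The known hardness proof for the subcontractor's problem \cite{DK16} also needs a growing number of machines. Dereniowski and Kubiak \cite{DK17} therefore asked whether the problem is NP-hard for fixed $m$, or perhaps fixed-parameter tractable with respect to $m$.

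We show that the problem is strongly NP-hard for every fixed $m\geq 6$. Thus, unless $\mathrm{P}=\mathrm{NP}$, it has no pseudo-polynomial algorithm for six machines, and it is not fixed-parameter tractable in $m$ even for unary data. Each job halves the influence of its predecessors, so a completion time is a long binary fraction even when the data are small integers. Our reduction uses the digits of these fractions as memory.

We also show that the problem has a fully polynomial-time approximation scheme (FPTAS) for every fixed $m$. This does not conflict with the theorem of Garey and Johnson \cite{GJ78}, which requires a polynomially bounded integer objective. Here the objective may have a denominator as large as $2^n$.

\medskip
The paper is organized as follows. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:prelim} recalls synchronized schedules and rewrites the objective as a sum of squares. Section~\ref{sec:programs} uses this form to encode certain quadratic functions of $\pm1$ variables. Section~\ref{sec:systems} contains the main construction, a recursive reduction from \textsc{Max-Cut}, and Section~\ref{sec:hard} completes the hardness proof. The FPTAS is given in Section~\ref{sec:fptas}.

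\section{Related work}\label{sec:related}

Vairaktarakis and Aydinliyim \cite{VA07} solve the problem with one shared processor and equal weights by sorting the jobs by processing time. Hezarkhani and Kubiak \cite{HK15} show that preemption does not help in that case. Dereniowski and Kubiak \cite{DK16} introduce weights and several shared processors. They prove that synchronized schedules are optimal, describe a duality between processing times and weights, and solve the case of equal weights. They also prove strong NP-hardness when $m$ is a part of the input.

For one shared processor, \cite{DK17} solves the instances in which shorter jobs are heavier and gives a $1/2$-approximation for all instances. The ratio is improved to $5/8$ in \cite{DK18}. That paper lets a job use several shared processors at once, so its model agrees with ours only for $m=1$. We know of no published hardness result for a fixed number of shared processors.

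Wojtczak \cite{W18} shows that strong NP-hardness and an FPTAS can coexist for knapsack problems with rational data. In our case the data are integers, and the fractions are created by the schedule. The step of our reduction that delays several channels and mixes them by a Hadamard matrix is modeled on the complementary sequences of Golay \cite{G61} and of Tseng and Liu \cite{TL72}.

\section{Problem formulation}\label{sec:problem}

We use the model of \cite{DK16}. Each job $j$ in a set $\jobs$ of $n$ jobs has a processing time $p_j>0$, a weight $w_j>0$ and a \emph{private} processor. There are also $m$ identical \emph{shared} processors. In a \emph{feasible} schedule:
\begin{itemize}
\item each job runs on its private processor in one interval that begins at time $0$, and on at most one shared processor in finitely many disjoint intervals;
\item the lengths of all intervals of a job $j$ add up to $p_j$;
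\item no shared processor runs two jobs at the same time.
\end{itemize}
The \emph{overlap} of a job is the amount of time during which it runs on both of its processors. The \emph{total weighted overlap} $\tct{\cS}$ of a schedule $\cS$ is the sum of the overlaps, each multiplied by the weight of its job. Its maximum is denoted by $\opt$. For a fixed $m$, the problem $\prob$ is the following.
\begin{itemize}[leftmargin=2.0cm]
\item[Instance:] A set $\jobs$ of jobs with positive integer processing times and weights.
\item[Goal:] Find a feasible schedule $\cS$ with $\tct{\cS}=\opt$.
\end{itemize}
The decision version asks whether $\opt\geq K$ for a given integer $K$.

\section{Preliminaries}\label{sec:prelim}

Consider a sequence of distinct jobs. For a job $j$ in the sequence put $C_j=(s_j+p_j)/2$, where $s_j=0$ if $j$ is first, and $s_j=C_i$ if $j$ directly follows $i$. The \emph{value} of the sequence is $\sum_j w_j(C_j-s_j)$. The sequence is \emph{feasible} if $s_j<p_j$ for each of its jobs.

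A \emph{synchronized} schedule is given by $m$ disjoint, possibly empty, feasible sequences, one for each shared processor. A job $j$ in a sequence is said to be \emph{used}. It runs on that shared processor in $(s_j,C_j)$ and on its private processor in $(0,C_j)$. The total weighted overlap is the sum of the values of the sequences.

\begin{theorem}[{\cite[Lemma 4.3 and Observation 3.2]{DK16}}]\label{thm:sync}
Every instance has an optimal schedule that is synchronized.
\end{theorem}

In particular, the decision version belongs to NP.

Fix a number $\Gamma>0$. For $0\leq b_j<e_j\leq\Gamma$, the job with \emph{target} $[b_j,e_j]$ is defined by
\begin{equation}\label{eq:target}
p_j=2e_j-b_j,\qquad w_j=\Gamma+e_j-2b_j .
\end{equation}
Both numbers lie in $(0,2\Gamma]$. If the job is used, then $d_j=s_j-b_j$ is its \emph{deviation}, and $C_j=e_j+d_j/2$.

\begin{lemma}\label{lem:squares}
Suppose that all jobs are given by targets. Let $\cS$ be a synchronized schedule in which the shared processors finish at times $T_1,\ldots,T_m$. Then
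\[
\tct{\cS}=\frac{m\Gamma^2}{2}+\frac32\sum_{j\in\jobs}(e_j-b_j)^2-\frac38\,\Delta(\cS),
\]
where
\[
\Delta(\cS)=\sum_{j\textup{ used}}d_j^2+4\sum_{j\textup{ not used}}(e_j-b_j)^2+\frac43\sum_{c=1}^m(\Gamma-T_c)^2 .
\]
\end{lemma}
\begin{proof}
For a used job we have
\[
C_j-s_j=e_j-b_j-\frac{d_j}{2},\qquad
w_j=\Gamma-\frac{s_j+C_j}{2}+\frac32\Bigl(e_j-b_j+\frac{d_j}{2}\Bigr).
\]
Hence
\[
w_j(C_j-s_j)=\frac{(\Gamma-s_j)^2-(\Gamma-C_j)^2}{2}+\frac32(e_j-b_j)^2-\frac38d_j^2 .
\]
The first term on the right telescopes along each processor.
\end{proof}

\section{Encoding quadratic functions in schedules}\label{sec:programs}

A \emph{program on $m$ lines} is a list of $N\geq1$ operations that append numbers to $m$ initially empty lists, called \emph{lines}. There are two kinds of operations.
\begin{itemize}
\item A \emph{tick} appends $0$ to one line.
\item A \emph{spin} has an ordered pair of distinct lines, an \emph{amplitude} $\alpha\in\{1,\ldots,102\}$ and its own variable $z\in\{-1,1\}$. It appends $\alpha z$ to its first line and $-\alpha z$ to its second line.
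\end{itemize}
The \emph{energy} of a list $x_1,\ldots,x_k$ is $\sum_{i<l}4^{i-l}x_ix_l$. The energy $E$ of a program is the sum of the energies of its lines. It is a function of the variables of the spins.

\begin{lemma}\label{lem:embed}
Let $m$ be fixed. From a program on $m$ lines with $N$ operations one can compute in polynomial time an instance of $\prob$ and an integer $D$ such that $\opt=D-\min E$. The instance has $n=\Theta(N)$ jobs, its processing times and weights are $O(n^3)$, and $|D|$ is polynomially bounded in $n$.
\end{lemma}
\begin{proof}
Put $A=200(2N+m)$, $M=100NA$ and $\Gamma=(2N+2)M$. Number the operations $1,\ldots,N$ and let $N'$ be the number of spins. A tick $h$ gets one \emph{main} job, with target $[2hM,(2h+1)M]$. A spin $h$ of amplitude $\alpha$ gets two main jobs, with targets $[2hM,(2h+1)M\pm\alpha]$.

Consider a line, and let $h_1<\cdots<h_k$, $k\geq0$, be the operations that act on it. Put $a_i=A$ if $h_i$ is a spin and this is its first line, and $a_i=0$ otherwise. Put $\tau_0=0$ and $\tau_i=(2h_i+1)M+2a_i$. For each operation $h_i$ the line gets a \emph{waiting} job with target
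\[
[\tau_{i-1}+2a_i,\ 2h_iM+5a_i].
\]
It also gets a \emph{closing} job with target $[\tau_k,\Gamma]$. The \emph{lag} of the $i$-th waiting job is its start time minus $\tau_{i-1}$, and the lag of the closing job is its start time minus $\tau_k$. By \eqref{eq:target}, all data are positive integers not exceeding $2\Gamma=O(N^3)$.

Call a synchronized schedule \emph{aligned} if it uses all jobs and:
\begin{enumerate}[label=(\roman*)]
\item each waiting job is directly followed by a main job of its operation;
\item each main job is directly followed by the next waiting or closing job of one of the lines of its operation;
\item each shared processor ends with a closing job.
\end{enumerate}
Call it \emph{regular} if, in addition, the line in (ii) is always the line of the waiting job that precedes the main job.

Suppose that the $i$-th waiting job of a line has lag $y$ in an aligned schedule. Its deviation is $y-2a_i$, so it completes at $2h_iM+4a_i+y/2$. The main job after it has deviation $4a_i+y/2$. If the target of that main job ends at $(2h_i+1)M+x$, then it completes at
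\begin{equation}\label{eq:lag}
\tau_i+y/4+x .
\end{equation}
The squares of the two deviations add up to $20a_i^2+\frac54y^2$. A closing job with lag $y$ completes at $\Gamma+y/2$. Together with the last term of $\Delta$ for its processor it contributes $\frac43y^2$. So every aligned schedule satisfies
\begin{equation}\label{eq:aligned}
\Delta=20A^2N'+\frac54\sum_{\textup{waiting jobs}}(\textup{lag})^2+\frac43\sum_{\textup{closing jobs}}(\textup{lag})^2 .
\end{equation}

Regular schedules correspond to the assignments of values to the variables. Each line takes the main job whose offset $x$ equals the number appended to that line. If a line holds $x_1,\ldots,x_k$, then by \eqref{eq:lag} its successive lags are $y_0=0$ and $y_i=y_{i-1}/4+x_i$. Thus $|y_i|\leq136$. All deviations are at most $5A$ in absolute value and all targets are longer than $M/2$, so the sequences are feasible for every assignment. The line contributes to the two sums in \eqref{eq:aligned}
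\[
\frac54\sum_{i=0}^{k-1}y_i^2+\frac43y_k^2
=\frac43\sum_{i=1}^k\Bigl(y_i^2-\frac{y_{i-1}^2}{16}\Bigr)
=\frac43\sum_{i=1}^kx_i^2+\frac83\sum_{i<l}4^{i-l}x_ix_l .
\]
By Lemma~\ref{lem:squares}, the regular schedule has total weighted overlap $D-E$, where
\[
D=\frac{m\Gamma^2}{2}+\frac32\sum_{j\in\jobs}(e_j-b_j)^2-\frac{15}{2}A^2N'-\sum_{\textup{spins}}\alpha^2 .
\]
This is an integer, because $A$ and $\Gamma$ are even and targets of odd length come in pairs. There are at most $2N+m$ lags, so every regular schedule has
\begin{equation}\label{eq:regular}
\Delta<20A^2N'+A^2\leq(5NA)^2 .
\end{equation}

It remains to show that an optimal synchronized schedule is regular. It minimizes $\Delta$ and hence satisfies \eqref{eq:regular}. Therefore it uses all jobs, all its deviations are below $5NA$ in absolute value, and each shared processor finishes within $5NA$ of $\Gamma$. Each endpoint of a target is within $5A$ of a multiple of $M$. The corresponding start or completion time is thus within $10NA<M/2$ of that multiple. Hence the target of a job ends near the same multiple at which the target of its successor begins. This gives (i)--(iii).

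Suppose that the schedule is not regular, and take the earliest spin $h$ at which regularity fails. The main job that follows the waiting job of its first line completes at $(2h+1)M+2A+y$ with $|y|\leq136$. The next job belongs to the second line, so its lag is $2A+y\geq A$. Now \eqref{eq:aligned} contradicts \eqref{eq:regular}.
\end{proof}

\section{A hard problem on four channels}\label{sec:systems}

In a program, interactions between nearby entries are much stronger than interactions between distant ones. To make distant entries matter we have to cancel the stronger interactions exactly. We begin with a model in which one position holds a long word of variables, and then halve the length of the words repeatedly. The number of channels stays equal to four throughout.

Fix an integer $r\geq1$. For $0\leq\ell\leq r$ put
\[
G_\ell=10r\cdot1000^\ell,\qquad \delta_\ell=3G_\ell/10 .
\]
A \emph{word of level $\ell$} is a vector in $\{-1,1\}^{2^\ell}$, and its entries are \emph{letters}. Define $Z_0(\omega)=\omega$. For a word $(\lambda,\mu)$ of level $\ell+1$ with halves $\lambda$ and $\mu$, define
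\begin{equation}\label{eq:Z}
Z_{\ell+1}(\lambda,\mu)=Z_\ell(\mu)+4^{100G_\ell}Z_\ell(\lambda)+4^{200G_\ell}Z_\ell(\mu).
\end{equation}
The \emph{norm} $\|f\|$ of a polynomial $f$ is the sum of the absolute values of its coefficients. It bounds $|f|$ whenever the arguments are $\pm1$.

\begin{observation}\label{obs:Z}
$Z_\ell$ is a linear form with integer coefficients and $\|Z_\ell\|\leq4^{\delta_\ell}$. It takes distinct values on distinct words.
\end{observation}
\begin{proof}
We use induction on $\ell$. We have $\|Z_{\ell+1}\|\leq3\cdot4^{200G_\ell+\delta_\ell}\leq4^{300G_\ell}=4^{\delta_{\ell+1}}$. The residue of \eqref{eq:Z} modulo $4^{100G_\ell}$ determines $Z_\ell(\mu)$, and then \eqref{eq:Z} determines $Z_\ell(\lambda)$.
\end{proof}

A \emph{system of level $\ell$} consists of the following.
\begin{itemize}
\item There are at most $108^{r-\ell}$ \emph{nodes}. A node $v$ has an integer \emph{time} $t_v\in[0,G_r)$, a \emph{channel} $c_v\in\{0,1,2,3\}$ and a variable word $\omega_v$ of level $\ell$.
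\item The times are distinct, and each is congruent to $0$ or $\delta_\ell$ modulo $G_\ell$. The nodes with the same value of $\lfloor t_v/G_\ell\rfloor$ form a \emph{cluster}. So a cluster has one or two nodes.
\item Each cluster $Q$ has a quadratic form $f_Q$ in the letters of its words. The coefficients are finite binary fractions, and $\sum_Q\|f_Q\|\leq1/100$.
\end{itemize}
The \emph{cost} of the system is the following function of its words:
\begin{equation}\label{eq:cost}
F=\sum_{\substack{c_u=c_v\\ t_u<t_v}}4^{t_u-t_v}Z_\ell(\omega_u)Z_\ell(\omega_v)+\sum_Qf_Q .
\end{equation}
The terms of the first sum are called \emph{interactions}.

\begin{lemma}\label{lem:halve}
Let $0\leq\ell<r$. From a system of level $\ell+1$ with cost $F$ one can construct a system of level $\ell$ with positive times and cost $F'$, and a number $\kappa\in(0,1)$, such that $\min F'=\kappa\min F$. The construction takes time polynomial in $G_r$ and the size of the given system. The number $\kappa$ has $O(G_\ell)$ binary digits, and the number of binary digits in the coefficients grows by $O(G_\ell)$.
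\end{lemma}
\begin{proof}
Write $G=G_\ell$, $\delta=\delta_\ell$ and $Z=Z_\ell$. The given times are congruent to $0$ or $300G$ modulo $1000G$. Let $H$ be a $4\times4$ matrix with entries $\pm1$ and pairwise orthogonal rows, indexed by the channels. For $h\in\{0,\ldots,8\}$ put
\[
\rho_h=(10h+|h-4|)\,G+\begin{cases}0&\textup{if }h\leq4,\\ \delta&\textup{if }h>4.\end{cases}
\]

\emph{The new nodes.} Replace each node $v$ by $108$ \emph{children} $(v,c,i,h)$, where $c\in\{0,\ldots,3\}$, $i\in\{0,1,2\}$ and $h\in\{0,\ldots,8\}$. This child has channel $c$ and time
\begin{equation}\label{eq:time}
t_v+80cG+100iG+\rho_h .
\end{equation}
The number of children is at most $108^r\leq2^G$.

Consider an old cluster, and let $T$ be the multiple of $1000G$ at which its time window begins. If it has a node at time $T+300G$, add $3$ to the index $i$ of each child of that node. The children of the cluster are then described by triples $[c,i,h]$ with $i\in\{0,\ldots,5\}$. Their times are $T+80cG+100iG+\rho_h$. These lie strictly between $T$ and $T+1000G$ and are congruent to $0$ or $\delta$ modulo $G$. They are distinct: the residue modulo $10G$ determines $h$, and then $8c+10i$ determines $c$ and $i$. Substituting shows that
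\begin{align}
&[c+1,i,0]\textup{ and }[c,i,8]\textup{ form a cluster},\label{eq:meet1}\\
&[0,i+g,4-g]\textup{ and }[g,i,4+g]\textup{ form a cluster for }g\in\{1,2,3\},\label{eq:meet2}
\end{align}
whenever both children exist.

The \emph{corrected word} of a child $(v,c,i,h)$ is its word multiplied by $(-1)^hH_{c_v,c}$. An assignment of words to the children is \emph{consistent} if for each old node $v$ there is a word $\omega_v=(\lambda_v,\mu_v)$ such that the corrected word of $(v,c,i,h)$ is $\lambda_v$ for $i=1$, and $\mu_v$ for $i\in\{0,2\}$. Consistent assignments are in bijection with the assignments of the old system.

\emph{Penalties.} Call the children $(v,c,i,h)$ and $(v,c,i,h+1)$ \emph{neighbors}. Their times differ by a number $d$ between $9G$ and $12G$. Let $\omega$ and $\omega'$ be their words. Add $\frac124^{-d}Z(\omega)^2$ and $\frac124^{-d}Z(\omega')^2$ to the forms of their respective clusters. Together with the interaction of the two neighbors this gives
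\begin{equation}\label{eq:pen1}
\tfrac12\,4^{-d}\bigl(Z(\omega)+Z(\omega')\bigr)^2 .
\end{equation}
By Observation~\ref{obs:Z}, this is zero if $\omega'=-\omega$, that is, if the corrected words agree. Otherwise it is at least $\frac124^{-12G}$.

By \eqref{eq:meet1} and \eqref{eq:meet2}, the pairs $\{(v,c+1,i,0),(v,c,i,8)\}$ and $\{(v,0,2,2),(v,2,0,6)\}$ are clusters. To the form of each of them add
\begin{equation}\label{eq:pen2}
4^{-12G}\cdot(\textup{the squared Euclidean distance between its two corrected words}).
\end{equation}
Let $P$ be the sum of all expressions \eqref{eq:pen1} and \eqref{eq:pen2}. The penalized pairs connect all children of $v$ with $i=1$, and they connect all children of $v$ with $i\in\{0,2\}$. Hence
\begin{equation}\label{eq:P}
P=0\textup{ for consistent assignments,}\qquad P\geq\tfrac12\,4^{-12G}\textup{ for all others.}
\end{equation}

\emph{The remaining interactions.} The numbers $t_v+100iG$ are distinct multiples of $100G$. So two children on one channel that are not neighbors are at least $20G-4G-\delta\geq15G$ apart. Their interaction has norm at most $4^{-15G+2\delta}\leq4^{-14G}$. There are at most $4^G$ such pairs. Let $W$ be the sum of their interactions. The norms of its terms add up to at most $4^{-13G}$.

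We evaluate $W$ on a consistent assignment. The terms of $W$ between children of a single node $v$ add up to a quadratic form $\phi_v(\omega_v)$, and $\sum_v\|\phi_v\|\leq4^{-13G}$.

Now take old nodes with $t_u<t_v$. Since $t_v-t_u\geq300G$, on each channel all children of $u$ precede all children of $v$. Put
\[
R_+=\sum_{h=0}^8(-1)^h4^{\rho_h},\qquad R_-=\sum_{h=0}^8(-1)^h4^{-\rho_h}.
\]
On channel $c$ the shift $80cG$ in \eqref{eq:time} cancels, and the sum of the interactions between children of $u$ and children of $v$ factors. By \eqref{eq:Z} it equals
\[
H_{c_u,c}H_{c_v,c}\;4^{t_u-t_v}\cdot R_+Z_{\ell+1}(\omega_u)\cdot R_-4^{-200G}Z_{\ell+1}(\omega_v).
\]
The same form $Z_{\ell+1}$ appears in both factors because the pattern $\mu,\lambda,\mu$ is a palindrome. The sum of $H_{c_u,c}H_{c_v,c}$ over $c$ is $4$ if $c_u=c_v$ and $0$ otherwise. Thus, with $\kappa=4^{1-200G}R_+R_-$, every consistent assignment satisfies
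\begin{equation}\label{eq:W}
W=\kappa\sum_{\substack{c_u=c_v\\ t_u<t_v}}4^{t_u-t_v}Z_{\ell+1}(\omega_u)Z_{\ell+1}(\omega_v)+\sum_v\phi_v(\omega_v).
\end{equation}
The sums $R_\pm$ alternate, so $0<R_+\leq4^{\rho_8}$ and $0<R_-\leq4^{-\rho_0}$. Hence $0<\kappa\leq4^{-100G}$.

\emph{The old forms.} For each old cluster $Q$ we distribute the form $\kappa f_Q-\sum_{v\in Q}\phi_v$ among the new clusters. If $Q=\{u,v\}$ with $t_u<t_v$, then in a consistent assignment the indices $i=0,\ldots,5$ carry
\[
\mu_u,\ \lambda_u,\ \mu_u,\ \mu_v,\ \lambda_v,\ \mu_v .
\]
Any two of the four halves occur in this list at distance at most $3$. By \eqref{eq:meet2}, some new cluster holds both of them as corrected words. The same is true of the two halves in a cluster with one node. Each monomial involves at most two halves. We add it to the form of a new cluster that holds them, written in the letters of the corrected words.

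Let $V$ be the sum of all monomials added in this way. Their norms add up to at most $2\cdot4^{-13G}$. Each of the at most $2\cdot2^G$ penalties adds forms of norm at most $4^{-8G}$. So the new forms have total norm below $1/100$, and we have defined a system of level $\ell$.

Its cost is $F'=P+W+V$. By \eqref{eq:P} and \eqref{eq:W}, $F'=\kappa F$ on consistent assignments. On all assignments $|W+V|\leq3\cdot4^{-13G}$. Since $6\cdot4^{-13G}<\frac124^{-12G}$, every minimizer of $F'$ is consistent. This proves that $\min F'=\kappa\min F$.

All numbers that we added to the coefficients, or multiplied them by, are binary fractions with $O(G)$ digits. The numbers of nodes and monomials are polynomial in $G_r$. This gives the remaining claims.
\end{proof}

\begin{corollary}\label{cor:zero}
Given a system of level $0$ with positive times written in unary, and a finite binary fraction $\theta\in[-1,1]$, it is NP-hard to decide whether $\min F\leq\theta$.
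\end{corollary}
\begin{proof}
Unweighted \textsc{Max-Cut} is NP-hard \cite{GJS76}. Add isolated vertices so that the graph has $k=2^r\geq2$ vertices. Take the system of level $r$ with one node, at time $0$, and with the form $\frac{1}{128k^2}\sum_{\{x,y\}}\omega(x)\omega(y)$, where the sum is over the edges. Its minimum cost is the number of edges minus twice the size of a maximum cut, divided by $128k^2$. Apply Lemma~\ref{lem:halve} $r$ times, and multiply the threshold by $\kappa$ each time. The reduction is polynomial because $G_r=10r\cdot1000^r\leq10r\,k^{10}$.
\end{proof}

\section{Strong NP-hardness for six shared processors}\label{sec:hard}

At level $0$ the words are single letters, and the first sum in \eqref{eq:cost} is the energy of four lines. The form of a cluster $\{u,v\}$ is a constant plus $J\omega_u\omega_v$, where $|J|\leq1/100$. The number $J$ may have many digits. The next lemma produces it from bounded amplitudes.

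\begin{lemma}\label{lem:gadget}
Let $J$ be a rational number with $|J|\leq1/100$, and let $L\geq2$ be even. One can compute in polynomial time amplitudes $\alpha_1,\ldots,\alpha_L\in\{1,\ldots,102\}$ and a number $B_J=O(L)$ with the following property. For all $z_0,z_{L+1}\in\{-1,1\}$, the minimum over $z_1,\ldots,z_L\in\{-1,1\}$ of the energy of the list
\[
z_0,\ \alpha_1z_1,\ \ldots,\ \alpha_Lz_L,\ z_{L+1}
\]
differs from $B_J+Jz_0z_{L+1}$ by at most $21\cdot4^{-L}$.
\end{lemma}
\begin{proof}
Put $\xi_0=4J$. For $s=0,\ldots,L-1$ let $\alpha_{L-s}$ be an integer nearest to $\xi_s+20$, and put $\xi_{s+1}=4(\alpha_{L-s}-\xi_s)$. Then $\xi_s\in[78,82]$ for $s\geq1$. Thus $\alpha_L=20$ and $98\leq\alpha_i\leq102$ for $1\leq i<L$. Moreover,
\begin{equation}\label{eq:digits}
4J=\sum_{s=0}^{L-1}\alpha_{L-s}(-1/4)^s+4^{-L}\xi_L .
\end{equation}
With $\alpha_0=\alpha_{L+1}=1$, the energy is $\sum_{g<l}J_{gl}z_gz_l$, where $J_{gl}=4^{g-l}\alpha_g\alpha_l$.

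We claim that it is minimized by the alternating choice $z_i=(-1)^iz_0$, $1\leq i\leq L$. Call $i\in\{0,\ldots,L-1\}$ a \emph{defect} if $z_i=z_{i+1}$, and put $Y_i=\sum_{g\leq i<l\leq L}J_{gl}$. Compared with the alternating choice, a defect $i$ raises the term $(i,i+1)$ by $2J_{i,i+1}$. A term $(g,l)$ with $l\leq L$ can change only if there is a defect $i$ with $g\leq i<l$. So the terms with $l\leq L$ grow in total by at least $2\sum(2J_{i,i+1}-Y_i)$, where the sum is over the defects. Since $\sum_{s\geq1}102\cdot4^{-s}=34$, we have
\[
4(2J_{i,i+1}-Y_i)\geq
\begin{cases}
\alpha_1-34&\textup{if }i=0,\\
2\alpha_i\alpha_{i+1}-(\alpha_i+34)(\alpha_{i+1}+34)&\textup{if }0<i<L-1,\\
20(\alpha_{L-1}-34)&\textup{if }i=L-1.
\end{cases}
\]
Each right-hand side is at least $64$, so a defect costs at least $32$. The coefficients $J_{g,L+1}$ add up to at most $(20+34)/4$, so the terms with $l=L+1$ decrease by at most $27$. This proves the claim.

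For the alternating choice, the terms with $l\leq L$ add up to a constant $B_J$. The other terms add up to $\frac14z_0z_{L+1}\sum_{s=0}^{L}\alpha_{L-s}(-1/4)^s$. By \eqref{eq:digits} this is within $\frac{81}{4}4^{-L}$ of $Jz_0z_{L+1}$.
\end{proof}

\begin{theorem}\label{thm:hard}
For every fixed $m\geq6$, the decision version of $\prob$ is NP-complete in the strong sense. It is NP-complete even if all processing times and weights are $O(n^3)$ and the threshold $K$ is bounded by a polynomial in $n$.
\end{theorem}
\begin{proof}
Take a system with $\nu$ nodes and a number $\theta$ as in Corollary~\ref{cor:zero}. Choose a polynomially bounded integer $\beta\geq0$ such that $\theta$ and all values of $F$ are multiples of $4^{-\beta}$. Let $L$ be an even integer, to be fixed below.

We write a program in which lines $0,\ldots,3$ represent the channels and lines $4$ and $5$ are auxiliary. Any further lines stay empty. The nodes are treated in order of time, according to the following rules.
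\begin{itemize}
\item For a node $v$, add ticks until line $c_v$ holds $t_v-1$ numbers. Then add a spin of amplitude $1$ on the lines $(c_v,4)$, with variable $\omega_v$.
\item Between the spins of the two nodes of a cluster with coefficient $J$, add $L$ spins on the lines $(4,5)$ with the amplitudes of Lemma~\ref{lem:gadget}.
\item Add $L$ ticks on line $4$ after each cluster, and $L$ ticks on line $5$ after each spin that acts on line $5$.
\end{itemize}
The energy of lines $0,\ldots,3$ is the first sum in \eqref{eq:cost}. On line $4$, a cluster $\{u,v\}$ produces the list of Lemma~\ref{lem:gadget} with $z_0=-\omega_u$ and $z_{L+1}=-\omega_v$. Any other two nonzero entries on line $4$, or on line $5$, are more than $L$ positions apart. Up to the error terms estimated below, the minimum energy is therefore $\min F+B$. Here $B$ is the sum of the numbers $B_J$ minus the constant parts of the forms $f_Q$.

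To obtain an integer threshold, let $\theta'$ be the multiple of $4^{-\beta-1}$ with
\[
4^{-\beta-1}\leq\theta'-\theta-B<2\cdot4^{-\beta-1}.
\]
Write $\theta'-\lfloor\theta'\rfloor$ as a sum of at most $3(\beta+1)$ numbers $4^{-d}$ with $1\leq d\leq\beta+1$. For each of them, append two spins of amplitude $1$ on the lines $(4,5)$, with $d-1$ ticks on line $4$ between them. Add the ticks of the third rule, treating this pair as a cluster. The pair interacts with strength $4^{-d}$, so its minimum contribution is $-4^{-d}$. The final program satisfies
\[
\min E=\min F+B-\theta'+\lfloor\theta'\rfloor+O\bigl((\nu L+\beta)^2\,4^{-L}\bigr).
\]
Choose a polynomially bounded $L$ for which the error is below $4^{-\beta-1}$ in absolute value. Either $\min F\leq\theta$ or $\min F\geq\theta+4^{-\beta}$. Hence $\min F\leq\theta$ if and only if $\min E\leq\lfloor\theta'\rfloor$.

The program has polynomial length and $|\theta'|=O(\nu L)$. Now apply Lemma~\ref{lem:embed} and take $K=D-\lfloor\theta'\rfloor$.
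\end{proof}

\section{An FPTAS for a fixed number of shared processors}\label{sec:fptas}

A dynamic program must remember which jobs it may no longer use. We show that, after rounding, polynomially many such sets suffice.

The \emph{tail weight} $q_j$ of a job $j$ in a sequence is $0$ if $j$ is last, and $(q_i+w_i)/2$ if $j$ is directly followed by $i$. Delaying the part of the sequence after $j$ by $x$ lowers its value by $q_jx$. Hence, whether or not the sequence is feasible, deleting $j$ lowers its value by
\begin{equation}\label{eq:delete}
(p_j-s_j)(w_j-q_j)/2 ;
\end{equation}
compare \cite[Lemma 4.1]{DK16}. Deleting a job from a feasible sequence keeps it feasible.

Call an optimal synchronized schedule \emph{reduced} if it uses as few jobs as possible. By \eqref{eq:delete}, each of its used jobs has $w_j>q_j$. So tail weights strictly decrease along each processor.

We use the duality of \cite[Section 5.2]{DK16}. The value of $(j_1,\ldots,j_k)$ is
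\[
\frac12\sum_ip_{j_i}w_{j_i}-\sum_{i<l}2^{i-l-1}p_{j_i}w_{j_l}.
\]
It is unchanged if we reverse the sequence and exchange processing times with weights. This operation exchanges $s_j$ with $q_j$, so it turns a reduced schedule into a synchronized schedule of the \emph{dual} instance. By symmetry the two instances have the same optimum, and the reversed schedule is optimal for the dual.

\begin{lemma}\label{lem:structure}
Let $i$ be a used job in a reduced schedule, and let $j$ be another job.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $p_j>C_i$ and $w_j>q_i$, then $j$ is used.
\item If $j$ is used and $C_i<C_j$, then $q_i\geq q_j$.
\item If $j$ is used, $p_i=p_j$ and $C_i<C_j$, then $w_i\geq w_j$.
\item If $j$ is used, $w_i=w_j$ and $q_i>q_j$, then $p_i\leq p_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a sequence consists of a feasible sequence followed by a final segment of a sequence of the reduced schedule. It can be made feasible without lowering its value. To do so, repeatedly delete the first job $l$ with $s_l\geq p_l$. No job after $l$ has been deleted yet, so $w_l>q_l$ and \eqref{eq:delete} is not positive.

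If (i) fails, insert $j$ directly after $i$. This raises the value by \eqref{eq:delete}, and the repair above gives a better schedule.

Part (ii) is clear for two jobs on one processor. Otherwise exchange the segment after $i$ with the segment after $j$. The total value grows by $(C_j-C_i)(q_j-q_i)$. Both sequences can be repaired, so this number is not positive.

In (iii), exchanging $i$ and $j$ leaves all intervals unchanged, and the interval of $i$ is the longer one. So $w_i<w_j$ would contradict optimality. This argument applies to every optimal synchronized schedule, and applying it to the dual gives (iv).
\end{proof}

\begin{lemma}\label{lem:family}
Let $0<\varepsilon\leq1$, and let all processing times and weights be powers of $1+\varepsilon$. One can construct a family $\cX$ of $(2n/\varepsilon)^{O(m)}$ subsets of $\jobs$, in time polynomial in this bound and the input length, with the following property. For some optimal synchronized schedule, with used jobs $j_1,\ldots,j_k$ listed by non-decreasing completion time, $\cX$ contains all the sets
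\[
X_h=\{j_1,\ldots,j_h\}\cup\{j\in\jobs : p_j\leq C_{j_h}\},\qquad h=1,\ldots,k.
\]
\end{lemma}
\begin{proof}
Number the jobs by non-decreasing processing time, and break ties by non-increasing weight. For each processing time $\bar p$ and each weight $\bar w$ of the instance put
\[
U_1=\{j: p_j=\bar p,\ w_j\geq\bar w\},\quad
U_2=\{j: p_j>\bar p,\ w_j=\bar w\},\quad
U_3=\{j: p_j>\bar p,\ w_j>\bar w\}.
\]
Suppose that $|U_3|\leq2m\log_2(1+1/\varepsilon)+3m$. Then put into $\cX$ every set that differs in at most $2m$ jobs from a set
\begin{equation}\label{eq:shape}
\{j:p_j<\bar p\}\cup I_1\cup I_2\cup I_3 ,
\end{equation}
where $I_1$ and $I_2$ are initial segments of $U_1$ and $U_2$ in the numbering, and $I_3\subseteq U_3$. The family has the stated size.

Take a reduced schedule and list its used jobs by completion time. After exchanging identical jobs, we may assume that these appear in the list in the order of their numbers. Fix $h$ and write $t=C_{j_h}$ and $q=q_{j_h}$. Let $\bar p$ be the least processing time above $t$, and let $\bar w$ be the least weight above $q$. Both exist because $p_{j_h}>t$ and $w_{j_h}>q$. By Lemma~\ref{lem:structure}(i), all jobs of $U=U_1\cup U_2\cup U_3$ are used.

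Call a used job \emph{exceptional} if $C_j=t$ or $q_j=q$. There are at most $2m$ such jobs. By Lemma~\ref{lem:structure}(ii), every other used job is either \emph{early}, with $C_j<t$ and $q_j>q$, or \emph{late}, with $C_j>t$ and $q_j<q$. An early job has $w_j\geq\bar w$. So, apart from exceptional jobs, $X_h$ consists of the jobs with $p_j<\bar p$ and the early jobs of $U$. By Lemma~\ref{lem:structure}(iii) and (iv), early jobs have smaller numbers than late jobs within each of $U_1$ and $U_2$. Hence $X_h$ differs from a set \eqref{eq:shape} only in exceptional jobs.

It remains to bound $|U_3|$. A job in $U_3$ has $p_j>(1+\varepsilon)t$. If it is early, then running it at least halves the distance from the current time of its processor to $(1+\varepsilon)t$. That distance starts at $(1+\varepsilon)t$ and exceeds $\varepsilon t$ after every early job. So each processor has at most $\log_2(1+1/\varepsilon)$ early jobs of $U_3$.

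In the dual schedule the late jobs start before time $q$. On each processor all but at most one of them complete by time $q$, and the same argument applies to these. Adding the exceptional jobs gives the required bound.
\end{proof}

\begin{theorem}\label{thm:fptas}
For every fixed $m\geq1$, the problem $\prob$ has an FPTAS.
\end{theorem}
\begin{proof}
Let $1/\varepsilon$ be a positive integer. Round all processing times and weights down to powers of $1+\varepsilon$. A schedule remains feasible, with no smaller overlaps, if a job is lengthened on its private processor. So the optimum is monotone in the processing times, as well as in the weights. It also scales linearly with each of these two vectors. Rounding thus loses a factor of at most $(1+\varepsilon)^2$, and a schedule for the rounded instance gives one at least as good for the original instance. From now on we work with the rounded instance.

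Put $\eta=\varepsilon/(2n^2)$. The \emph{grid} consists of $0$ and the numbers $(1+\eta)^i/2$, $i\geq0$, up to $2\max_jp_j$. A \emph{state} is a tuple $(X,T_1,\ldots,T_m)$, where $X\in\cX\cup\{\emptyset\}$ and each $T_c$ is a grid point. A \emph{move} selects a job $j\notin X$, a processor $c$ and a set $X'\in\cX$ containing $X\cup\{j\}$. It replaces $X$ by $X'$. If $T_c<p_j$, it also runs $j$ on processor $c$ from $T_c$ to $(T_c+p_j)/2$, earns $w_j(p_j-T_c)/2$, and replaces $T_c$ by this completion time rounded up to the grid.

The graph of moves is acyclic. Every path from $(\emptyset,0,\ldots,0)$ describes a feasible schedule whose total weighted overlap equals its earnings. We compute a path with maximum earnings. For an input of length $I$ this takes time $(I/\varepsilon)^{O(m)}$.

The sets of Lemma~\ref{lem:family} increase with $h$. Also $j_{h+1}\notin X_h$, since $p_{j_{h+1}}>C_{j_{h+1}}\geq C_{j_h}$. Hence some path selects $j_1,\ldots,j_k$ with their processors in the optimal schedule. By induction along each processor, when $j$ is selected we have $T_c\leq(1+\eta)^ns_j\leq(1+\varepsilon/n)s_j$. Compared with the optimal schedule, the job loses at most $(\varepsilon/n)w_jp_j/2$. This is at most $(\varepsilon/n)\opt$, because using $j$ alone earns $w_jp_j/2$. So the path earns at least $(1-\varepsilon)\opt$. The overall ratio is at least $(1-\varepsilon)/(1+\varepsilon)^2\geq1-3\varepsilon$.
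\end{proof}

\section{Open problems and further research}

The reduction uses four processors as channels and two more to generate coefficients with many digits. It says nothing about five or fewer shared processors, and we do not know the least $m$ for which $\prob$ is strongly NP-hard. It also needs processing times and weights that can be chosen separately, so it does not cover the case $p_j=w_j$. Finally, the degree of the running time in Theorem~\ref{thm:fptas} grows with $m$. It would be interesting to know whether a running time of $f(m)\cdot(I/\varepsilon)^{O(1)}$ can be achieved for some function $f$.

\begin{thebibliography}{10}

\bibitem{DK16}
D.~Dereniowski and W.~Kubiak.
Shared multi-processor scheduling.
arXiv:1607.06021, 2016.

\bibitem{DK17}
D.~Dereniowski and W.~Kubiak.
Shared processor scheduling.
arXiv:1704.06361, 2017.

\bibitem{DK18}
D.~Dereniowski and W.~Kubiak.
Shared processor scheduling of multiprocessor jobs.
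arXiv:1807.08011, 2018.

\bibitem{GJ78}
M.~R. Garey and D.~S. Johnson.
``Strong'' NP-completeness results: motivation, examples, and implications.
\emph{Journal of the ACM}, 25:499--508, 1978.

\bibitem{GJS76}
M.~R. Garey, D.~S. Johnson and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1:237--267, 1976.

\bibitem{G61}
M.~J.~E. Golay.
Complementary series.
\emph{IRE Transactions on Information Theory}, 7:82--87, 1961.

\bibitem{HK15}
B.~Hezarkhani and W.~Kubiak.
Decentralized subcontractor scheduling with divisible jobs.
\emph{Journal of Scheduling}, 18:497--511, 2015.

\bibitem{TL72}
C.-C. Tseng and C.~L. Liu.
Complementary sets of sequences.
\emph{IEEE Transactions on Information Theory}, 18:644--652, 1972.

\bibitem{VA07}
G.~L. Vairaktarakis and T.~Aydinliyim.
Centralization vs.\ competition in subcontracting operations.
Technical memorandum, Case Western Reserve University, 2007.

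\bibitem{W18}
D.~Wojtczak.
On strong NP-completeness of rational problems.
In \emph{Computer Science -- Theory and Applications (CSR 2018)}. Springer, 2018.

\end{thebibliography}

\end{document}
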